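# Confluence by Orthogonal Critical-Pair-Closing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a left-linear term rewrite system is confluent if its critical pairs are convertible in an *orthogonal* subsystem. No form of termination is assumed, rules may duplicate, and only ordinary critical pairs are inspected. The statement is false for weakly orthogonal subsystems. For left-linear systems, the proof also gives a commutation version, and Toyama's parallel critical pair criterion modulo any orthogonal subsystem that closes the critical pairs involving its own rules.

**Keywords:** Term rewriting · Confluence · Commutation · Orthogonality.

## 1 Introduction

We give a confluence criterion for first-order left-linear term rewrite systems (TRSs), based on critical-pair-closing systems [10, 6]. A subsystem $C$ of $R$ is *critical-pair-closing* if every critical pair of $R$ is convertible in $C$. Hirokawa, Nagele, van Oostrom and Oyamaguchi [6, Theorem 3] proved that a left-linear $R$ then inherits confluence from $C$, provided the duplicating rules of $C$ terminate relative to $R$. They also showed that this proviso cannot simply be dropped. Since orthogonal systems are confluent without any help from termination, we ask whether the proviso is needed when $C$ is orthogonal. It is not. Section 3 states this result and shows that one trivial overlap in $C$ can destroy it. Section 4 derives it from a commutation theorem.

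The difficulty is that an ordinary critical pair describes one step inside a left-hand side, whereas duplication lets several such steps occur in parallel. Resolving one of them may copy the others, and without termination nothing bounds this process. We therefore work backwards from the target of the parallel step. By orthogonality, at most one rule of $C$ can be the first to apply at the root of that target, and this rule tells us which step to undo (Lemma 4). This use of orthogonality is in the spirit of Berry's stability [3]. We combine it with an inside-out relation modelled on superdevelopments [1, 11].

The closest later result is due to Shintani and Hirokawa [12, Section 5]. They allow any confluent $C$, but require all *parallel* critical pairs to be $C$-convertible. Our hypothesis does not imply theirs. Example 3 is covered by our criterion, but not by theirs for any proper subsystem, nor by either main theorem of [6], nor by the criteria of Toyama [14] and Okui [9].

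Standard notions of term rewriting are used as in [2, 13].

## 2 Preliminaries on patterns and absorption

Rules $\ell\to r$ are taken up to renaming; $\ell$ is not a variable and contains all variables of $r$. We write $\mathrm{Pos}_F(t)$ for the set of function positions of $t$, and $P/q$ for $\{p \mid qp\in P\}$. A step at position $p$ is written $\to^p$, and a parallel step at a possibly empty set $P$ of positions is written $\rightrightarrows^P$. A TRS is *orthogonal* if it is left-linear and has no critical pairs, the root overlap of a rule with itself not being counted.

We use two classical facts [7, 2]. Parallel steps of an orthogonal TRS have the diamond property. For left-linear $R$ and $S$, if $t\to_R u$ overlaps no redex contracted in $t\rightrightarrows_S s$, then $u\rightrightarrows_S w$ and $s\to_R^* w$ for some $w$ (*parallel moves*).

Throughout, $C$ is an orthogonal TRS. We write $\twoheadrightarrow$ for $\to_C^*$ and $\approx$ for $\leftrightarrow_C^*$. Without qualification, "reduces" refers to $\twoheadrightarrow$.

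**Patterns.** A term is *root-stable* [8] if it does not reduce to a $C$-redex. A position $p$ of $t$ is *stable* if $t|_q$ is root-stable for all $q<p$. Equivalently, no $C$-reduction from $t$ has a step strictly above $p$.

**Definition 1.** A *pattern* is a left-hand side of $C$ or an inert pattern. The *inert* patterns are the non-variable proper subterms of left-hand sides of $C$, together with a dummy constant $\bot$ that occurs in no term. A term $t$ *fits* a pattern $f(\pi_1,\dots,\pi_n)$ if $t=f(t_1,\dots,t_n)$ and each $t_i$ reduces to an instance of $\pi_i$.

**Lemma 1.**

1. *Let $\pi$ be a proper subterm of a left-hand side of $C$. If $t\approx u$ and $t$ reduces to an instance of $\pi$, then so does $u$.*
2. *A term that fits a left-hand side of $C$ fits no other pattern.*
3. *A term is root-stable iff it fits no left-hand side of $C$. A root-stable term that reduces to an instance of a pattern fits that pattern.*

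*Proof.* By orthogonality, the instances of a proper subterm of a left-hand side are closed under $\twoheadrightarrow$. With confluence this gives (1). It also shows that two patterns fitted by one term have a common instance: take common reducts of the arguments and use linearity. This gives (2). For (3), consider the first root step of a reduction, if there is one. ∎

**Absorption.** Most of our argument concerns only critical pairs involving a rule of $C$.

**Definition 2.** $C$ *absorbs* a TRS $R$ if $C\subseteq R$ and every critical pair between a rule of $C$ and a rule of $R$, in either order, lies in $\approx$. We write $\Rightarrow_R$ for ${\approx}\cdot{\rightrightarrows_R}\cdot{\approx}$.

The relation $\Rightarrow_R$ contains $\approx$ and is closed under substitutions. Moreover, $t_i\Rightarrow_R u_i$ for all $i$ implies $f(\vec t)\Rightarrow_R f(\vec u)$.

In all lemmas below, $R$ is a left-linear TRS absorbed by $C$. Then:

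> **(A)** If a step $t\to_R u$ overlaps a $C$-redex of $t$, then $t\approx u$.

Indeed, contracting the $C$-redex gives a term convertible to both $t$ and $u$.

**Lemma 2.**

1. *Let $t\to_R^p u$ by a rule $g\to d$, with $p$ stable in $t$ and $t\not\approx u$. Then no $C$-reduction from $t$ has a step in $p\cdot\mathrm{Pos}_F(g)$, and $t\twoheadrightarrow v$ implies $v\to_R^p\cdot\approx u$.*
2. *Let $t\rightrightarrows_R^P u$ with all positions of $P$ stable in $t$, and let $t\twoheadrightarrow v$. Then $t|_p\twoheadrightarrow v|_p$ for all $p\in P$, and $v\rightrightarrows_R^{P'}\cdot\approx u$ for some $P'\subseteq P$.*

*Proof.* (1) A step $t\to_C t'$ is not strictly above $p$, and by (A) it is not in $p\cdot\mathrm{Pos}_F(g)$. By left-linearity, $t'\to_R^p u'$ by the same rule, with $u\twoheadrightarrow u'$. This step satisfies the hypotheses again, so we conclude by induction on the length of the reduction.

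(2) Each step of $t\twoheadrightarrow v$ is at or below a position of $P$, or parallel to all of them. Hence $t|_p\twoheadrightarrow v|_p$ and $u\twoheadrightarrow v[u|_p]_{p\in P}$. If $t|_p\approx u|_p$, leave $p$ out of $P'$. Otherwise apply (1) to the root step $t|_p\to_R u|_p$. ∎

## 3 Confluence by orthogonal closing systems

**Theorem 1.** *A left-linear TRS is confluent if it has an orthogonal critical-pair-closing system.*

The proof is in Section 4. The following examples show the obstacle it must overcome, the need for orthogonality, and the relation to earlier criteria.

**Example 1.** Let $R$ consist of $\infty\to s(\infty)$ and the orthogonal system $C$:
$$\infty+\infty\to d(\infty)\qquad d(x)\to x+s(x)\qquad s(x)+y\to x+s(y).$$
Both critical pairs are $C$-joinable at $\infty+s(\infty)$, so Theorem 1 applies.

The target of $\infty+\infty\rightrightarrows s(\infty)+s(\infty)$ has the different $C$-normal form $\infty+s(s(\infty))$. After the $C$-step to $d(\infty)$ this parallel step is lost: no parallel step from $d(\infty)$ reaches a term with that normal form. It reappears only after the further $C$-step to $\infty+s(\infty)$, as a step at the stable position $1$.

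**Example 2.** Orthogonality cannot be relaxed to weak orthogonality. Adjoin $a\to c$ to either of the systems
$$\begin{array}{lll}
f(a,a)\to b & f(c,x)\to f(x,x) & f(x,c)\to f(x,x),\\[2pt]
h(f(a,a))\to b\quad & f(c,x)\to f(x,x)\quad & h(f(x,c))\to h(f(x,x)).
\end{array}$$
The first is from [5, Example 8], which adapts an example of Lévy, and is also used in [6]. Each displayed system has a single overlap, with a trivial critical pair. It is an overlay in the first system and an inner overlap in the second. Each system is critical-pair-closing for its extension. Yet neither extension is confluent: $f(c,c)$, respectively $h(f(c,c))$, is convertible to the normal form $b$ but rewrites only to itself.

Left-linearity is needed as well, already for $C=\varnothing$ [7].

**Example 3.** Consider the left-linear TRS $R$:
$$\begin{array}{ll}
\rho_1:\ g(a)\to s(g(a)) & \rho_5:\ k(g(a),z)\to z\\
\rho_2:\ f(g(x),g(y))\to k(g(x),m(f(g(b),g(y)),x,y))\quad & \rho_6:\ k(g(b),z)\to b\\
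\rho_3:\ f(x,s(y))\to k(x,f(s(x),y)) & \rho_7:\ k(s(x),z)\to k(x,z)\\
\rho_4:\ m(b,x,y)\to f(s(g(x)),g(y))
\end{array}$$
The subsystem $C=R-\{\rho_1\}$ is orthogonal. Write $a_i$ for $s^i(g(a))$ and $r(x,y)$ for the right-hand side of $\rho_2$. The critical pairs are
$$(f(a_1,g(y)),\ r(a,y))\qquad (f(g(x),a_1),\ r(x,a))\qquad (k(a_1,z),\ z).$$
By $\rho_2,\rho_6,\rho_4$ we have $r(x,y)\twoheadrightarrow k(g(x),f(s(g(x)),g(y)))$. The first pair is then joined by $\rho_5$ and the second by $\rho_3$. The third is joined by $\rho_7,\rho_5$. So $R$ is confluent by Theorem 1.

The $R$-reducts of $f(a_1,g(y))$ are the terms $f(a_i,g(y))$ with $i\ge1$. To reach one of them, $r(a,y)$ must lose its symbol $m$, which takes $\rho_2,\rho_6,\rho_4$ in succession, and its root $k$, which takes $\rho_5$. Joining the other two pairs requires $\rho_3$ and $\rho_7$. Hence every confluent critical-pair-closing subsystem contains $C$. These observations rule out the following methods.

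- *Relative termination* [6, Theorem 3]. The rule $\rho_2$ is duplicating and non-terminating.
- *Convertible parallel critical pairs* [12, Section 5]. The parallel critical pair $(f(a_1,a_1),r(a,a))$ has the distinct $C$-normal forms $f(a_2,a_0)$ and $f(a_1,a_0)$. So only $R$ itself qualifies as the subsystem.
- *Hot-decreasingness* [6, Theorem 2]. No terminating subsystem contains $\rho_2$. So $r(a,y)$ would have to be convertible without $\rho_2$ to an $R$-reduct of $f(a_1,g(y))$. But $R-\{\rho_2\}$ is confluent by Theorem 1, and does not join these terms.
- *The criteria of Toyama* [14] *and Okui* [9]. They require one parallel step, respectively one multistep, from $r(a,y)$ to an $R$-reduct of $f(a_1,g(y))$.
- *Rule labelling with decreasing valleys of parallel steps* [15]. Let $\alpha,\beta$ be the labels of $\rho_2,\rho_1$. On the side of $r$, a valley may have steps below $\alpha$, then one parallel step with labels at most $\beta$, then steps below $\alpha$ or $\beta$. The first critical pair forces $\alpha\le\beta$. Now every $R$-reduct of $f(a_1,a_1)$ is some $f(a_i,a_j)$ with $i+j\ge2$, inside a possibly empty stack of contexts $k(a_n,\square)$. To reach one, $r(a,a)$ needs $\rho_1$ or $\rho_2$, later $\rho_4$, and later still $\rho_1$. This is not of the permitted form.

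## 4 Commutation by descent

We obtain Theorem 1 from the following result. It allows the $C$-conversions to be inserted freely in the local diagrams of Hindley's strong commutation criterion [4].

**Theorem 2.** *Let the orthogonal TRS $C$ absorb the left-linear TRSs $R$ and $S$. Suppose that whenever $t\to_R u$ and $t\rightrightarrows_S s$, there is a term $w$ with $u\Rightarrow_S w$ and $s\Rightarrow_R^* w$. Then $R$ and $S$ commute.*

We draw two consequences first. Theorem 1 is the case $R=S$ of the first.

**Corollary 1.** *Left-linear TRSs $R$ and $S$ commute if all critical pairs between them, in either order, are convertible in an orthogonal TRS $C\subseteq R\cap S$.*

*Proof.* As $C\subseteq S$, it absorbs $R$, and symmetrically it absorbs $S$. Let $t\to_R u$ and $t\rightrightarrows_S s$. If the steps do not overlap, use parallel moves. Otherwise contract an overlapping $S$-redex first, so that $t\to_S s'\rightrightarrows_S s$ with $u\approx s'$. Then $u\Rightarrow_S s$. ∎

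Let $\mathrm{Var}(t,P)$ be the set of variables of the terms $t|_p$ with $p\in P$. For $C=\varnothing$, the next corollary is Toyama's theorem [14]; see [12, Theorem 3.9].

**Corollary 2.** *A left-linear TRS $R$ absorbed by an orthogonal TRS $C$ is confluent if both of the following hold.*

1. *For every critical peak $t\to^p u$, $t\to^\varepsilon s$ there is a term $w$ with $u\Rightarrow_R w$ and $s\Rightarrow_R^* w$.*
2. *For every parallel critical peak $t\to^\varepsilon u$, $t\rightrightarrows^P s$ there are $w,P'$ with $u\approx\cdot\rightrightarrows_R^{P'} w$, $s\Rightarrow_R^* w$ and $\mathrm{Var}(w,P')\subseteq\mathrm{Var}(t,P)$.*

*Proof.* We verify the hypothesis of Theorem 2 for $S=R$, by induction on $t$. Let $t\to^p u$ and $t\rightrightarrows^P s$. Without overlap use parallel moves. If neither step is at the root, apply the induction hypothesis to the argument containing $p$. If $P=\{\varepsilon\}$, then $u=s$ or condition 1 applies.

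In the remaining case $p=\varepsilon$. The redexes overlapping the root redex determine a parallel critical peak $t_0\to^\varepsilon u_0$, $t_0\rightrightarrows^{P_0}s_0$ with $t=t_0\sigma$ and $u=u_0\sigma$. The other redexes lie at or below variable positions of $t_0$ parallel to $P_0$. By left-linearity, $s=s_0\tau$ where $\sigma\rightrightarrows\tau$ pointwise and $\sigma,\tau$ agree on $\mathrm{Var}(t_0,P_0)$; cf. [12, Lemma 3.11]. Take $w$ from condition 2. The variable condition gives $u\Rightarrow_R w\tau$, and $s\Rightarrow_R^* w\tau$ holds by substitution. ∎

The proof of Theorem 2 has three ingredients. The descent lemma selects a step to undo. From it we show that a lost parallel step can always be recovered, and that a more liberal inside-out step is never lost.

**Descent.** Frames describe the part of a term in which steps may be undone.

**Definition 3.** A pattern $\pi$ *respects* $(t,Q)$ if $Q\subseteq\mathrm{Pos}_F(\pi)$ or $t$ does not fit $\pi$. Let $\Pi(t,Q)$ be the set of inert patterns respecting $(t,Q)$. A prefix-closed set $Q\subseteq\mathrm{Pos}_F(t)$ is a *frame* of $t$ if, for every $q\in Q$, all left-hand sides of $C$ respect $(t|_q,Q/q)$.

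Note that always $\bot\in\Pi(t,Q)$, and that $Q/i$ is a frame of $t|_i$ if $Q$ is a frame of $t$.

**Lemma 3.**

1. *For a left-hand side $\ell$ of $C$, the set $\mathrm{Pos}_F(\ell)$ is a frame of $\ell\sigma$, and $\Pi(\ell\sigma,\mathrm{Pos}_F(\ell))$ contains all inert patterns.*
2. *If $g\to d\in R$ and $g\sigma\not\approx d\sigma$, then $\mathrm{Pos}_F(g)$ is a frame of $g\sigma$.*

*Proof.* (1) For $q\in\mathrm{Pos}_F(\ell)$, the term $\ell\sigma|_q$ fits $\ell|_q$. Apply Lemma 1(2). (2) By Lemma 2(1), $g\sigma|_q$ is root-stable for every $q\in\mathrm{Pos}_F(g)$, so it fits no left-hand side of $C$. ∎

**Definition 4.** For an inert pattern $\pi$, we write $s\rhd_\pi u$ if $s\approx u$, or if $s\to_R^p\cdot\approx u$ for some stable position $p$ of $s$ such that $\pi$ respects $(s,\{p\})$.

Every root step of $R$ belongs to every $\rhd_\pi$.

**Lemma 4 (Descent).** *Let $Q$ be a frame of $t=f(t_1,\dots,t_n)$. Let $u=f(u_1,\dots,u_n)$ satisfy $t\not\approx u$, and $t_i\approx u_i$ for all $i\notin Q$. For every $\pi\in\Pi(t,Q)$ there are an index $k$ with $t_k\not\approx u_k$ and a pattern $\gamma\in\Pi(t_k,Q/k)$ with the following property. Whenever $s\rhd_\gamma u_k$, the term $u'=u[s]_k$ satisfies $u'\rhd_\pi u$, and $u'$ is root-stable unless $u'\approx u$.*

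*Proof.* Some $k$ has $t_k\not\approx u_k$, and every such $k$ lies in $Q$. In particular $\varepsilon\in Q$. Call $\pi$ and the left-hand sides of $C$ the *candidates*. All candidates respect $(t,Q)$, and by Lemma 1(2) the term $u$ fits at most one of them. We choose $k$ and $\gamma$ as follows.

- If $u$ fits no candidate, take any $k$ with $t_k\not\approx u_k$, and $\gamma=\bot$.
- If $u$ and $t$ both fit the candidate $\delta$, then $Q\subseteq\mathrm{Pos}_F(\delta)$. Take any $k$ with $t_k\not\approx u_k$, and $\gamma=\delta|_k$. As $k\in Q$, this is an inert pattern, and $Q/k\subseteq\mathrm{Pos}_F(\gamma)$.
- If $u$ fits the candidate $\delta$ but $t$ does not, take $k$ such that $t_k$ reduces to no instance of $\gamma=\delta|_k$. Then $\gamma$ is not a variable, $t_k$ does not fit it, and $t_k\not\approx u_k$ by Lemma 1(1).

In each case $\gamma\in\Pi(t_k,Q/k)$. Let $s\rhd_\gamma u_k$. We may assume $u'\not\approx u$. Then $s\not\approx u_k$, so $s\to_R^p\cdot\approx u_k$, where $p$ is stable in $s$ and $\gamma$ respects $(s,\{p\})$.

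Suppose $u'$ fits a candidate $\eta$. Reduce the arguments of $u'$ to obtain an instance $\eta\sigma$, and let $v$ be its $k$-th argument. By Lemma 2(1), $v\to_R^p v'\approx u_k$ for some $v'$. We claim
$$kp\in\mathrm{Pos}_F(\eta).\tag{$*$}$$
Otherwise $p$ is at or below a variable of the linear term $\eta|_k$, so $v'$ is also an instance of $\eta|_k$. By Lemma 1(1), $u$ then fits $\eta$. Hence $\eta=\delta$ and $\eta|_k=\gamma$. Since $\gamma$ is not a variable, $p\ne\varepsilon$. So $s$ is root-stable, and it fits $\gamma$ by Lemma 1(3). As $p\notin\mathrm{Pos}_F(\gamma)$, this contradicts that $\gamma$ respects $(s,\{p\})$. This proves $(*)$.

If $\eta$ were a left-hand side of $C$, then $(*)$ and (A) would give $u'\approx\eta\sigma\approx(\eta\sigma)[v']_k\approx u$, which we excluded. So $u'$ is root-stable, and $kp$ is stable in $u'$. Finally, $(*)$ for $\eta=\pi$ shows that $\pi$ respects $(u',\{kp\})$. Thus $u'\rhd_\pi u$. ∎

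**Remark.** For the first system of Example 2, the choice of $k$ breaks down. The term $f(c,c)$ fits two left-hand sides, and undoing either step leaves one of them applicable.

**Recovering parallel steps.** Given $t\rightrightarrows_R^P u$ and $J\subseteq P$, let $t^J$ be the result of contracting only the redexes at $J$.

**Lemma 5.** *Let $t\rightrightarrows_R^P u$, where $P$ is contained in a frame $Q$ of $t$. Then there is $J\subseteq P$ such that $t\approx t^J$ and all positions of $P-J$ are stable in $t^J$.*

*Proof.* Call $J\subseteq P$ *settled* if all positions of $P-J$ are stable in $t^J$. We prove the following claim by induction on $t$.

> If $J$ is settled, $t^J\not\approx t$ and $\pi\in\Pi(t,Q)$, then $t^{J'}\rhd_\pi t^J$ for some settled $J'$ with $|J'|<|J|$.

The lemma follows by taking a settled set of least size, since $P$ is settled and $\bot\in\Pi(t,Q)$.

If $P=\{\varepsilon\}$, then $J=P$ and $J'=\varnothing$ works. Otherwise $t=f(t_1,\dots,t_n)$, and each $t_i$ has a parallel step at $P/i$ within its frame $Q/i$. Call $K\subseteq P$ *locally settled* if each $K/i$ is settled for that step. Settled sets are locally settled. Conversely, a locally settled $K$ is settled if $t^K$ is root-stable.

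Choose a locally settled $K$ of least size with $t^K\approx t^J$. Then $|K|\le|J|$. For $i\notin Q$ we have $P/i=\varnothing$, so Lemma 4 applies to $t$, $t^K$ and $\pi$, giving $k$ and $\gamma$. The induction hypothesis for $t_k$, $K/k$ and $\gamma$ gives a smaller settled set for $t_k$. Putting it in place of $K/k$ yields a locally settled $K'$ with $|K'|<|K|$, and $t^{K'}\rhd_\pi t^K$ by Lemma 4.

By minimality of $K$ we have $t^{K'}\not\approx t^K$. So Lemma 4 also shows that $t^{K'}$ is root-stable. Hence $K'$ is settled, and $J'=K'$ works. ∎

In Example 1, the lemma holds with $P=\{1,2\}$ and $J=\{2\}$.

**Lemma 6 (Recovery).** *If $t\Rightarrow_R u$, then $t\twoheadrightarrow\cdot\rightrightarrows_R\cdot\approx u$.*

*Proof.* We first show, by induction on $t$, that
$$t\rightrightarrows_C s\ \text{ and }\ t\rightrightarrows_R^P u\quad\text{imply}\quad s\twoheadrightarrow\cdot\rightrightarrows_R\cdot\approx u.\tag{$\dagger$}$$
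If $P\subseteq\{\varepsilon\}$, use Lemma 2(2). If neither step is at the root, use the induction hypothesis on the arguments. There remains the case $t=\ell\sigma$, $s=r\sigma$ with $\ell\to r\in C$. We may assume that no variable of $\ell$ occurs in $t$.

Let $P_0=P\cap\mathrm{Pos}_F(\ell)$, and let $X$ be the set of variables of $\ell$ that are not below a position of $P_0$. Let $\tau$ be the restriction of $\sigma$ to $X$, and $\sigma_0$ its restriction to the other variables of $\ell$. Put $t_0=\ell\sigma_0$, so that $t=t_0\tau$. For $p\in P_0$, the term $t_0|_p=t|_p$ contains no variable of $X$. Thus $t_0\rightrightarrows_R^{P_0}u_0$ and $u=u_0\tau'$, for a substitution $\tau'$ on $X$ with $\tau\rightrightarrows_R\tau'$ pointwise.

By Lemmas 3(1) and 5, there is $J\subseteq P_0$ such that $t_0^J\approx t_0\approx r\sigma_0$ and $P_0-J$ is stable in $t_0^J$. Let $v$ be a common reduct of $t_0^J$ and $r\sigma_0$. Lemma 2(2) gives $v\rightrightarrows_R v'\approx u_0$. The redexes contracted here are reducts of terms $t|_p$, so they contain no variable of $X$. This step therefore combines with $\tau\rightrightarrows_R\tau'$ into one parallel step:
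$$s=r\sigma_0\tau\twoheadrightarrow v\tau\rightrightarrows_R v'\tau'\approx u_0\tau'=u.$$
This proves $(\dagger)$.

Next we extend $(\dagger)$ to $n$ parallel $C$-steps from $t$ to $s$, by induction on $n$. The case $n=0$ is trivial. Otherwise let the first step lead to $t_1$. By $(\dagger)$ we have $t_1\twoheadrightarrow t_2\rightrightarrows_R\cdot\approx u$. By the diamond property, $t_2$ reaches a reduct of $s$ in $n-1$ parallel $C$-steps, so the induction hypothesis applies.

Finally, if $t\approx t'\rightrightarrows_R\cdot\approx u$, apply this to a reduction from $t'$ to a common reduct of $t$ and $t'$. ∎

**Inside-out steps.** Lemma 6 does not yet place two parallel steps on a common source, because recovering one may lose the other. We therefore enlarge one of them to a relation that survives every $C$-step.

**Definition 5.** Let $\Pi$ be a set of inert patterns containing $\bot$. Define

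- $t\leadsto_0^\Pi u$ if $t\approx u$;
- $t\leadsto_{n+1}^\Pi u$ if for every $\pi\in\Pi$ there is a term $s$ with $t\leadsto_n^\Pi s\rhd_\pi u$.

Let $\leadsto^\Pi$ be the union of these relations. We omit $\Pi$ when it is the set of all inert patterns.

Thus $t$ leads to $u$ by steps at stable positions, modulo $\approx$, and the last step can be chosen to suit any given pattern in $\Pi$. Taking $s=u$ shows that $\leadsto_n^\Pi$ grows with $n$.

**Lemma 7.**

1. *The relation $\leadsto$ contains $\approx$ and all root steps of $R$.*
2. *${\leadsto^\Pi}\cdot{\leadsto}\subseteq{\leadsto^\Pi}$ and ${\leadsto^\Pi}\subseteq{\rhd_\bot^*}\subseteq{\Rightarrow_R^*}$.*
3. *Let $Q$ be a frame of $t=f(\vec t)$. If $t_i\leadsto^{\Pi(t_i,Q/i)}u_i$ for $i\in Q$, and $t_i\approx u_i$ for $i\notin Q$, then $t\leadsto^{\Pi(t,Q)}f(\vec u)$.*

*Proof.* Item (1) is immediate. For (2), induction on $n$ gives ${\leadsto_m^\Pi}\cdot{\leadsto_n}\subseteq{\leadsto_{m+n}^\Pi}$, where the base case uses ${\rhd_\pi}\cdot{\approx}\subseteq{\rhd_\pi}$. The remaining inclusions follow by always choosing $\pi=\bot$.

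For (3), let $n_i$ be the index of the given relation for argument $i$, with $n_i=0$ for $i\notin Q$. Put $u=f(\vec u)$. We show $t\leadsto_N^{\Pi(t,Q)}u$ by induction on $N=\sum_i n_i$. This is clear if $t\approx u$. Otherwise let $\pi\in\Pi(t,Q)$ and take $k,\gamma$ from Lemma 4. As $t_k\not\approx u_k$, we have $k\in Q$ and $n_k>0$. So there is $s$ with $t_k\leadsto_{n_k-1}^{\Pi(t_k,Q/k)}s\rhd_\gamma u_k$. The induction hypothesis and Lemma 4 give $t\leadsto_{N-1}^{\Pi(t,Q)}u[s]_k\rhd_\pi u$. ∎

**Definition 6.** The *inside-out step* $t\Rrightarrow u$ is defined by recursion on $t$:

- $x\Rrightarrow u$ if $x\leadsto u$;
- $f(\vec t)\Rrightarrow u$ if $f(\vec u)\leadsto u$ for some terms $u_i$ with $t_i\Rrightarrow u_i$.

By Lemma 7(1,2), this relation is reflexive, $t_i\Rrightarrow u_i$ for all $i$ implies $f(\vec t)\Rrightarrow f(\vec u)$, and
$${\Rrightarrow}\cdot{\leadsto}\subseteq{\Rrightarrow},\qquad {\rightrightarrows_R}\subseteq{\Rrightarrow}\subseteq{\Rightarrow_R^*}.$$

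**Lemma 8.** *Let $g$ be a linear term, $Q=\mathrm{Pos}_F(g)$, and $g\sigma\Rrightarrow u$. There is a substitution $\tau$ such that:*

1. *$x\sigma\Rrightarrow x\tau$ for all variables $x$ of $g$;*
2. *$g\tau\Rightarrow_R^* u$, with $g\tau=u$ if $g$ is a variable;*
3. *if $Q$ is a frame of $g\tau$, then $g\tau\leadsto^{\Pi(g\tau,Q)}u$.*

*Proof.* By induction on $g$. If $g$ is a variable, map it to $u$. If $g=f(\vec g)$, then $g_i\sigma\Rrightarrow u_i$ and $f(\vec u)\leadsto u$ for some $\vec u$. By linearity, the substitutions obtained for the $g_i$ combine into one substitution $\tau$. It satisfies (1) and (2).

Suppose $Q$ is a frame of $g\tau$. Then $Q/i=\mathrm{Pos}_F(g_i)$ is a frame of $g_i\tau$. For $i\notin Q$ the term $g_i$ is a variable, so $g_i\tau=u_i$. The induction hypothesis and Lemma 7(3) give $g\tau\leadsto^{\Pi(g\tau,Q)}f(\vec u)$. Lemma 7(2) then gives (3). ∎

**Lemma 9 (Persistence).** *If $t\Rrightarrow u$ and $t\twoheadrightarrow s$, then $s\Rrightarrow u$.*

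*Proof.* It suffices to treat one step $t\to_C s$, by induction on $t$. A step in an argument is handled by the induction hypothesis. Otherwise $t=\ell\sigma$ and $s=r\sigma$ with $\ell\to r\in C$. Take $\tau$ from Lemma 8. By Lemma 3(1) we have $\ell\tau\leadsto u$. Hence $r\sigma\Rrightarrow r\tau\approx\ell\tau\leadsto u$, which gives $r\sigma\Rrightarrow u$. ∎

*Proof (of Theorem 2).* The relations $\rhd_\pi$, $\leadsto^\Pi$ and $\Rrightarrow$ refer to $R$. Lemmas 3 and 6 are also used for $S$. Call a pair $(t,u)$ *transparent* if, whenever $t\Rightarrow_S s$, there is $w$ with
$$u\Rightarrow_S w\quad\text{and}\quad s\Rightarrow_R^* w.\tag{$\ddagger$}$$
Transparent pairs include $\approx$ and are closed under composition.

*Step 1: every pair in $\leadsto^\Pi$ is transparent.* By Lemma 7(2), it suffices to consider $t\to_R^p\cdot\approx u$ with $p$ stable and $t\not\approx u$. Let $t\Rightarrow_S s$. Lemma 6 gives $t\twoheadrightarrow v\rightrightarrows_S\cdot\approx s$, and Lemma 2(1) gives $v\to_R\cdot\approx u$. The hypothesis of the theorem, applied at $v$, yields $(\ddagger)$.

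*Step 2: if $v\Rrightarrow u$ and $v\rightrightarrows_S s$, then $(\ddagger)$ holds for some $w$.* We use induction on $v$.

- If the parallel step is empty, take $w=u$.
- Suppose it is a root step, so $v=g\sigma$ and $s=d\sigma$ with $g\to d\in S$. Take $\tau$ from Lemma 8. Then $s\Rightarrow_R^* d\tau$. If $g\tau\approx d\tau$, then $s\Rightarrow_R^* u$ by Lemma 8(2), and $w=u$ works. Otherwise $\mathrm{Pos}_F(g)$ is a frame of $g\tau$ by Lemma 3(2). So $(g\tau,u)$ is transparent by Lemma 8(3) and Step 1. Apply this to $g\tau\Rightarrow_S d\tau$.
- Otherwise $v=f(\vec v)$ and $s=f(\vec s)$ with $v_i\rightrightarrows_S s_i$. Also $v_i\Rrightarrow u_i$ and $f(\vec u)\leadsto u$ for some $\vec u$. The induction hypothesis gives $\vec w$ with $f(\vec u)\Rightarrow_S f(\vec w)$ and $s\Rightarrow_R^* f(\vec w)$. We conclude by transparency of $(f(\vec u),u)$.

*Step 3: every pair in $\Rightarrow_R$ is transparent.* Let $t\approx t'\rightrightarrows_R\cdot\approx u$ and $t\Rightarrow_S s$. Then $t'\Rrightarrow u$ and $t'\Rightarrow_S s$. Lemma 6 gives $t'\twoheadrightarrow v\rightrightarrows_S\cdot\approx s$. By Lemma 9 we still have $v\Rrightarrow u$, so Step 2 applies.

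*Step 4: commutation.* All pairs in $\Rightarrow_R^*$ are now transparent. By induction on the number of $\Rightarrow_S$-steps, $\Rightarrow_R^*$ and $\Rightarrow_S^*$ commute. So if $t\to_R^* u$ and $t\to_S^* s$, then $u\Rightarrow_S^* w$ and $s\Rightarrow_R^* w$ for some $w$. Since $C\subseteq R\cap S$, repeated use of Lemma 6 gives $u\to_S^* u'\approx w$ and $s\to_R^* s'\approx w$. By confluence of $C$, the terms $u'$ and $s'$ have a common $C$-reduct. It is an $S$-reduct of $u$ and an $R$-reduct of $s$. ∎

## 5 Conclusion and future work

For left-linear TRSs, an orthogonal critical-pair-closing system guarantees confluence with no termination hypothesis, while a weakly orthogonal one does not. Applying the criterion to a finite TRS requires only a syntactic check of the subsystem and one conversion for each ordinary critical pair. We have not implemented it.

Theorem 2 permits $C$-conversions in strong commutation diagrams, when $C$ is orthogonal and absorbs both systems. We leave open whether the same holds for general decreasing diagrams. We also leave open the higher-order case, since the proof of Lemma 6 relies on parallel redexes having parallel residuals.
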